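# Random Coefficients Absorb the Overfitting Bias in Logit Demand with Many Demographics

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood estimates of random-coefficient variances shrink, often to zero, when a logit demand model includes many consumer demographics. I ask what this loss does to the other parameters, and find that it protects them. There are $n$ consumers, a fixed number of alternatives, and normal random coefficients. After an unknown linear transformation, the demographics consist of a few indices and an independent sub-Gaussian noise vector of dimension $d=o(n)$. The model without the noise is assumed regular. If the covariance matrix of the random coefficients is unrestricted and interior, the entire bias of order $d/n$ falls on that matrix, even under misspecification. The unpenalized, uncorrected price coefficient is then asymptotically equivalent to an oracle estimator for $d=o(n^{3/4})$. For one random coefficient with small variance, I find the dimension at which the variance estimate becomes exactly zero, and the bias that reaches the other parameters beyond it. In a correct model, a one-step correction gives valid inference for $d=o(n^{3/4})$, including on the boundary. Among scalar mixing laws with finite variance, only the normal absorbs the first-order bias in every design. With Gaussian noise and one random coefficient, I also compute the remaining bias of order $(d/n)^2$.

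**Keywords:** high dimensions, mixed logit, many-covariate bias, boundary inference, demand estimation

## 1 Introduction

The random-coefficient logit (RC-Logit) model divides differences in taste into an observed part and an unobserved part. Consumer $i$'s utilities from $J$ products form the vector

$$U_i=R_i\beta+X_i\big(\Pi^\top L_i+\Sigma^{1/2}\nu_i\big)+\varepsilon_i,\qquad \nu_i\sim N(0,I_K).\tag{1.1}$$

Here $R_i$ contains prices and other regressors, $X_i$ contains the $K$ characteristics over which tastes vary, $L_i$ is a vector of demographics, and $\varepsilon_i$ has independent Type I extreme value entries. Household surveys now make it possible to put hundreds of variables in $L_i$.

Li (working paper) finds by simulation that doing so drives the maximum likelihood estimator (MLE) of $\Sigma$ to zero, and proposes regularized and debiased estimators for sparse $\Pi$. Li's Table 5.1 contains a second pattern. With 1,000 consumers and 200 parameters, the MLE has lost most of the variance, yet the bias of its price coefficient is only 0.002. With 300 parameters the variance is gone, and that bias jumps to $-0.094$. The first number is surprising, because ordinary logit coefficients are badly inflated at such dimensions (Sur and Candès, 2019). Is the price coefficient accurate *because* the variance is being lost?

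In this paper, I show that it is. I assume that a linear transformation splits $L_i$ into finitely many indices and a $d$-dimensional sub-Gaussian noise vector independent of the remaining data. The researcher need not know the transformation, and $\Pi$ may be dense. I also assume that $J$ and $K$ are fixed, that $d=o(n)$, and that the *oracle* model, which omits the noise, is regular.

The first contribution is an absorption law. If $\Sigma$ is unrestricted and its population value is interior, then

$$\hat\beta=\hat\beta^{\rm oracle}+O_P(r_n),\qquad \hat\Sigma=\hat\Sigma^{\rm oracle}-\frac dn\,\Omega^{-1}+O_P(r_n),\qquad r_n=\frac{d^2}{n^2}+\frac{\sqrt d}{n},$$

where $\Omega$ is the average information that one choice carries about the consumer's taste. The model need not be correctly specified. The ordinary MLE of $\beta$ therefore has the oracle's limit distribution for $d=o(n^{3/4})$. In a correct model, so do the fitted price elasticities.

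The second contribution concerns the boundary. With one random coefficient whose variance satisfies $n^{-1/2}\ll\sigma_0^2\ll1$, the estimate becomes exactly zero at $d\approx n\Omega\sigma_0^2$. Any further overfitting passes to the other parameters, by an explicit formula. A Newton step followed by a degrees-of-freedom adjustment removes both problems for $d=o(n^{3/4})$.

The third contribution identifies the limits of absorption when $K=1$. No other finite-variance mixing law can replace the normal in the fitted model. Moreover, with Gaussian noise, the bias of order $(d/n)^2$ has a closed form and need not vanish.

**Related literature.** Downward bias in variance components is classical and motivates restricted maximum likelihood. Maestrini, Hui and Welsh (2024) review its versions for generalized linear mixed models. Gao, Mo and Lyu (2026) give asymptotic theory with a fixed number of regressors and growing clusters. In the Gaussian linear model, the slopes are unbiased by symmetry. Logit models have no such symmetry, and $\beta$ and $\Sigma$ are generally not orthogonal in them. I am not aware of an earlier result showing that the variance removes the leading bias from the slopes.

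In nonlinear models, plug-in inference generally fails once $d$ reaches order $\sqrt n$ (Portnoy, 1988; Cattaneo, Jansson and Ma, 2019). Lin et al. (2024) show that jackknifed Z-estimators remain valid up to nearly $n^{2/3}$, under design conditions more general than mine. Bonhomme, Jochmans and Weidner (2024) obtain higher-order robustness by modifying the estimating equations. Li and Jin (2026) treat high-dimensional demand models by regularization. The range $n^{3/4}$ obtained here in the interior case requires no change to the estimator.

I use several earlier ideas. The link between the score for heterogeneity and the information matrix equality is due to Chesher (1984); see also McFadden and Train (2000). Lemma 2 is a growing-dimension form of the Cox and Snell (1968) expansion, and the view of bias as a regression coefficient goes back to Box (1971). The boundary analysis follows Andrews (1999), and the unconstrained Newton step is from Ketz (2018).

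**Structure of the paper.** Section 2 states the model and the absorption law. Section 3 treats inference, and Section 4 the limits of absorption. Section 5 revisits Li's simulations, and Section 6 concludes. Proofs are in the appendices.

**Notations.** I write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathbb P_n$ for the sample average. Subscripts $\theta,u,\Sigma$ on a function denote derivatives, and $f_\Sigma[V]$ is the derivative in the symmetric direction $V$. Constants $c,C$ do not depend on $n$ or $d$. The symbol $M$ denotes a variable of the form $C(1+|R|+|Z|)^C$, with $Z$ defined below. All three may change between lines. Finally, $\kappa=d/n$ and $r_n=\kappa^2+\sqrt d/n$, with $d\ge1$.

## 2 RC-Logit Model with Many Demographics

### 2.1 Maximum Likelihood Estimation

The data are $n$ i.i.d. copies of $(Y,R,X,L)$, whose law may depend on $n$. The choice is $Y\in\{0,\dots,J\}$, and the matrices $R$ and $X$ have fixed sizes. With $\eta_0=0$, define

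$$\psi_j(\eta)=\frac{e^{\eta_j}}{\sum_{l=0}^Je^{\eta_l}},\qquad s_j(\eta,\Sigma)=\mathbb E_\nu\,\psi_j(\eta+X\Sigma^{1/2}\nu).$$

The MLE maximizes $\mathbb P_n\log s_Y(R\beta+X\Pi^\top L,\Sigma)$ over all $\beta$, all $\Pi$, and $\Sigma\in\mathcal S$. Here $\mathcal S$ is a fixed compact convex set of positive semidefinite matrices. The leading case is $\mathcal S=\{0\preceq\Sigma\preceq\bar cI\}$. I treat the integral over $\nu$ as exact.

**Assumption 1 (Demographics).** *There is a nonrandom invertible matrix $T_n$ with $T_nL=(Z,g)$, where $Z$ has fixed dimension and $g\in\mathbb R^d$, such that for some constant $C_0$:*

1. *$g$ is independent of $D=(Y,R,X,Z)$;*
2. *$\mathbb Eg=0$, $\mathbb Egg^\top=I$, and $\mathbb Ee^{x^\top g}\le e^{C_0|x|^2}$ for all $x$;*
3. *$|X|\le C_0$, $\mathbb EX^\top X\succeq I/C_0$, and each moment of $|R|+|Z|$ is bounded uniformly in $n$.*

One example is a few relevant demographics together with many independent, centered, irrelevant ones. Another is model (1.1) with centered Gaussian $L$ independent of $(R,X)$, an arbitrary unknown nonsingular covariance, and an arbitrary dense $\Pi_0$ with bounded $\operatorname{Var}(\Pi_0^\top L)$. In that case $Z$ is a standardized basis for $\Pi_0^\top L$, and $g$ is its orthogonal complement.

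Write $\Pi^\top L=A^\top Z+W^\top g$. This linear reparametrization leaves $\hat\beta$, $\hat\Sigma$ and the fitted utilities unchanged. Let $\theta=(\beta,A,\Sigma)$ range over the set $\Theta$ on which $\Sigma\in\mathcal S$, and put

$$\ell(\theta,u)=-\log s_Y\big(R\beta+X(A^\top Z+u),\Sigma\big),$$

$$Q_n(\theta,W)=\mathbb P_n\ell(\theta,W^\top g),\qquad Q(\theta)=\mathbb E\ell(\theta,0).$$

The MLE $(\hat\theta,\hat W)$ is any global minimizer of $Q_n$, and $\hat u_i=\hat W^\top g_i$ is the spurious part of consumer $i$'s fitted taste. The oracle estimator imposes $W=0$.

**Lemma 1.** *Under Assumption 1:*

*(a) $\ell$ is smooth in $(\theta,u)$ up to the boundary of the positive semidefinite cone. Each derivative of positive order is bounded by $M$, and by a constant if it involves only $u$ and $\Sigma$.*

*(b) For fixed $\Sigma$, $\ell$ is convex in $(\beta,A,u)$. On each bounded subset of $\Theta$, $\mathbb E\ell_{uu}(\theta,0)\succeq cI$.*

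*(c) At every $(\theta,u)$,*

$$\ell_\Sigma[V]=\tfrac12\operatorname{tr}\{V(\ell_{uu}-\ell_u\ell_u^\top)\}.\tag{2.1}$$

Derivatives in $\Sigma$ are always taken in all symmetric directions, even when $\mathcal S$ restricts some of them.

**Assumption 2 (Regular Oracle).** *There are a bounded sequence $\theta_0\in\Theta$ and a constant $c_0>0$ such that $Q_\theta(\theta_0)=0$, $H:=Q_{\theta\theta}(\theta_0)\succeq c_0I$, and*

$$Q(\theta)-Q(\theta_0)\ge c_0\min\{|\theta-\theta_0|^2,|\theta-\theta_0|\}\quad\text{for all }\theta\in\Theta.$$

The score condition holds if the model is correctly specified, including when $\Sigma_0$ is zero or tends to zero. It also holds in a misspecified model whose pseudo-true value is interior. If the law of $D$ is fixed, the growth condition follows from uniqueness of the minimizer and $H\succ0$, because $Q$ is convex in $(\beta,A)$ and Lipschitz in $\Sigma$.

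### 2.2 Absorption of the Bias

From now on, functions written without arguments are evaluated at $(\theta_0,0)$. Define

$$\Omega=\mathbb E\ell_{uu},\qquad \xi_n=-H^{-1}\mathbb P_n\ell_\theta,\qquad \Delta=(0,0,\Omega^{-1}).$$

The vector $\xi_n=O_P(n^{-1/2})$ is the oracle's usual first-order sampling error. Let $\operatorname{Proj}$ denote projection onto $\Theta$ in the norm $(x^\top Hx)^{1/2}$. I call $\Sigma_0$ *interior* if $\mathcal S$ contains a ball of symmetric matrices of fixed radius around it.

**Theorem 1 (Absorption).** *Suppose that Assumptions 1 and 2 hold and $d=o(n)$. The MLE exists with probability tending to one, and*

$$\hat\theta=\operatorname{Proj}\big\{\theta_0+\xi_n-\kappa\Delta+O_P(r_n)\big\}.\tag{2.2}$$

*In particular, if $\Sigma_0$ is interior,*

$$\hat\beta=\beta_0+\xi_{n,\beta}+O_P(r_n),\qquad \hat\Sigma=\Sigma_0+\xi_{n,\Sigma}-\kappa\Omega^{-1}+O_P(r_n).\tag{2.3}$$

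The proof rests on the following expansion.

**Lemma 2 (Fitted Averages).** *Under the conditions of Theorem 1, let $f(\theta,u)=f(D;\theta,u)$ be real-valued and smooth. Suppose its derivatives of orders one to four are bounded by $M$ for all $u$ and all $\theta\in\Theta$ with $|\theta-\theta_0|\le1$. With $t=\hat\theta-\theta_0$,*

$$\mathbb P_nf(\hat\theta,\hat u)=\mathbb P_nf+(\mathbb Ef_\theta)^\top t+\kappa\,\mathbb E\Big[\tfrac12\operatorname{tr}(\Omega^{-1}f_{uu})-f_u^\top\Omega^{-1}\ell_u\Big]+O_P(r_n+|t|^2).$$

The two terms in brackets have different sources. The first arises because fitted tastes are noisy, with covariance about $\kappa\Omega^{-1}$. The second arises because each fitted taste is pulled toward the consumer's own choice. Now take $f$ to be a coordinate of the score $\ell_\theta$. Differentiating (2.1) in $\theta$ gives

$$\tfrac12\operatorname{tr}(\Omega^{-1}f_{uu})-f_u^\top\Omega^{-1}\ell_u=f_\Sigma[\Omega^{-1}].\tag{2.4}$$

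Thus the two effects together shift every score equation just as an increase of $\kappa\Omega^{-1}$ in $\Sigma$ would. The MLE restores all the equations at once by lowering $\Sigma$.

Lemma 2 uses the information equality $\mathbb E\ell_u\ell_u^\top=\Omega$. By (2.1), this equality is the population first-order condition for $\Sigma$. The fitted model therefore enforces it, which is why misspecification is allowed.

Formula (2.2) also shows the cost of restricting $\Sigma$. If $\mathcal S$ contains only diagonal matrices, the off-diagonal part of $\Omega^{-1}$ cannot be absorbed, and the projection can pass it to $\beta$. Estimating correlations can thus reduce bias even when they are known to be zero. Taking $\mathcal S=\{0\}$ in a correct plain logit model gives its order-$d/n$ bias.

## 3 Inference

### 3.1 Prices and Elasticities

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, $\Sigma_0$ is interior, and $d=o(n^{3/4})$. Then $\hat\beta=\beta_0+\xi_{n,\beta}+o_P(n^{-1/2})$. Suppose also that the model is correct, and let $m(\theta,u)$ be a choice probability $s_j$ or its derivative with respect to an entry of $R$. Then*

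$$\mathbb P_nm(\hat\theta,\hat u)=\mathbb P_nm+(\mathbb Em_\theta)^\top\xi_n+o_P(n^{-1/2}).$$

These are the oracle's expansions. Aggregate price elasticities are smooth functions of such averages, so they inherit the oracle's limit distribution. The result requires the *uncorrected* $\hat\Sigma$. Combining an unbiased estimate of $\Sigma$ with $\hat\Pi$ would count the noise in the fitted tastes twice.

### 3.2 Zero Variance Estimates

**Corollary 2.** *Under the conditions of Theorem 1, let $K=1$ and $\mathcal S=[0,\bar c]$, with $\Sigma_0=\sigma_0^2$ bounded away from $\bar c$. Write $\gamma=(\beta,A)$. There is a variable $\tau_n=\sigma_0^2-\kappa/\Omega+\xi_{n,\Sigma}+O_P(r_n)$ such that, with probability tending to one,*

$$\hat\sigma^2=\max\{\tau_n,0\},\qquad \hat\gamma=\gamma_0+\xi_{n,\gamma}-H_{\gamma\gamma}^{-1}H_{\gamma\Sigma}\max\{-\tau_n,0\}+O_P(r_n).$$

*Suppose further that $\sqrt n\,\sigma_0^2\to\infty$, and let $d^*=n\Omega\sigma_0^2$. For each $\epsilon>0$, $\mathbb P(\hat\sigma=0)$ tends to zero if $d\le(1-\epsilon)d^*$ and to one if $d\ge(1+\epsilon)d^*$.*

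Since $d=o(n)$, the last case concerns $\sigma_0\to0$. Each irrelevant demographic uses up $1/(n\Omega)$ of the variance. The leading bias of $\hat\gamma$ is zero until the variance is exhausted, and linear in $d-d^*$ afterward.

### 3.3 A Corrected Estimator

Define $(\check\beta,\check\Sigma)$ as follows.

1. From the MLE, take one Newton step in all of $(\beta,\Pi,\Sigma)$, ignoring the constraint on $\Sigma$.
2. Add $n^{-1}\dim(L)\,\hat\Omega^{-1}$ to the resulting $\Sigma$, where $\hat\Omega=\mathbb P_n\ell_{uu}(\hat\theta,\hat u)$.

Let $\hat V$ be the $(\beta,\Sigma)$ block of the inverse Hessian of the average negative log-likelihood at the MLE. None of these quantities requires knowing $T_n$.

**Theorem 2 (Boundary Inference).** *Under the conditions of Theorem 1, wherever $\Sigma_0$ lies in $\mathcal S$,*

$$(\check\beta,\check\Sigma)=(\beta_0,\Sigma_0)+(\xi_{n,\beta},\xi_{n,\Sigma})+O_P(r_n).$$

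*If the model is correct and $d=o(n^{3/4})$, then $\sqrt n\,\hat V^{-1/2}\{(\check\beta,\check\Sigma)-(\beta_0,\Sigma_0)\}\to_dN(0,I)$.*

For $K=1$ and $d=o(n^{3/4})$, a one-sided $t$-test therefore detects any variance $\sigma_0^2\gg n^{-1/2}$ in a correct model. This includes variances that the MLE estimates as exactly zero with probability tending to one.

## 4 Limits of Absorption

### 4.1 The Mixing Distribution

Let $K=1$, and replace the normal taste in the model by $\sigma\nu$, where $\nu\sim F$ has mean zero and variance one. Consider correctly specified designs with no $Z$, finitely supported $(R,X)$, and nonsingular Fisher information $H$ for $\theta=(\beta,\sigma)$. The coefficient of $d/n$ in the Cox–Snell bias formula is

$$B_F=-\Omega^{-1}H^{-1}\,\mathbb E\big[\tfrac12\ell_{\theta uu}-\ell_{\theta u}\ell_u\big].$$

**Theorem 3 (Characterization).** *Fix $\sigma_0>0$. The $\beta$ component of $B_F$ vanishes in every such design if and only if $F$ is standard normal.*

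The normality that matters is that of the *fitted* family. Theorem 1 does not require the true tastes to be normal, whereas a uniform or triangular specification is biased in some designs even when it is correct.

### 4.2 The Second-Order Bias

The dispersion of curvature across consumers is measured by

$$\chi(\theta)=\frac{\mathbb E[\ell_{uu}(\theta,0)^2]}{(\mathbb E\ell_{uu}(\theta,0))^2}.$$

**Theorem 4 (Remaining Bias).** *Suppose that Assumptions 1 and 2 hold, $K=1$, $g$ is Gaussian, the law of $D$ is fixed, and $\Sigma_0$ is interior. If $d/n$ converges to a sufficiently small constant $\kappa>0$, then $\hat\beta$ converges in probability to a limit $\beta(\kappa)$. As $\kappa\to0$,*

$$\beta(\kappa)=\beta_0+\frac{\kappa^2}{4}\big[H^{-1}\chi_\theta(\theta_0)\big]_\beta+O(\kappa^3).$$

*There are correctly specified designs in which the coefficient of $\kappa^2$ is nonzero.*

Letting $\kappa\to0$ slowly shows that $\kappa^2$ in Theorem 1 cannot be replaced by $o(\kappa^2)$. This suggests that $n^{3/4}$ is the exact limit for uncorrected inference, although I do not prove failure at that particular scaling.

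## 5 Simulation Evidence

I ran no new simulations. The table below rearranges the high-dimensional MLE rows of Li's Table 5.1, using

$$\mathbb E\hat\sigma^2-\sigma_0^2=2\sigma_0\operatorname{Bias}(\hat\sigma)+\operatorname{RMSE}(\hat\sigma)^2.$$

Li's text gives $\sigma_0=1$, which is incompatible with the reported bias of $-1.407$ for a nonnegative estimator. I read the table as having $\sigma_0\approx\sqrt2$, and I use its total dimension for $d$. The design does not satisfy my assumptions exactly, so the comparison is illustrative.

| $n$ | $d/n$ | Variance lost | Variance lost $\div\,(d/n)$ | Bias of price coefficient | Bias of $\pi_1$ |
|---|---|---|---|---|---|
| 2000 | 0.05 | 0.35 | 7.0 | 0.002 | 0.001 |
| 1000 | 0.10 | 0.67 | 6.7 | −0.001 | 0.005 |
| 2000 | 0.10 | 0.74 | 7.4 | 0.006 | −0.001 |
| 2000 | 0.15 | 1.18 | 7.9 | 0.013 | 0.000 |
| 1000 | 0.20 | 1.61 | 8.0 | 0.002 | −0.003 |
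| 1000 | 0.30 | 1.99 (exhausted) | n/a | −0.094 | 0.127 |

The lost variance is nearly proportional to $d/n$. The price coefficient and the demographic coefficient $\pi_1$ are almost unbiased until the variance runs out, as Theorem 1 and Corollary 2 predict.

## 6 Conclusion

Under the stated conditions, normal random coefficients absorb the leading effect of overfitting many demographics. While its estimate remains interior, an unrestricted covariance matrix understates unobserved heterogeneity by the amount that keeps the other coefficients accurate. At the boundary this protection ends, and a one-step correction restores it. The analysis does not cover a growing number of products, or noise demographics whose dispersion depends on prices.

## References

Andrews, D. W. K. 1999. "Estimation When a Parameter Is on a Boundary." *Econometrica* 67: 1341–1383.

Bonhomme, S., K. Jochmans, and M. Weidner 2024. "A Neyman-Orthogonalization Approach to the Incidental Parameter Problem in Likelihood Models." arXiv:2412.10304.

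Box, M. J. 1971. "Bias in Nonlinear Estimation." *J. R. Stat. Soc. B* 33: 171–201.

Brascamp, H. J., and E. H. Lieb 1976. "On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems." *J. Funct. Anal.* 22: 366–389.

Cattaneo, M. D., M. Jansson, and X. Ma 2019. "Two-Step Estimation and Inference with Possibly Many Included Covariates." *Rev. Econ. Stud.* 86: 1095–1122.

Chesher, A. 1984. "Testing for Neglected Heterogeneity." *Econometrica* 52: 865–872.

Cox, D. R., and E. J. Snell 1968. "A General Definition of Residuals." *J. R. Stat. Soc. B* 30: 248–275.

Gao, Z., H. Mo, and Z. Lyu 2026. "Asymptotic Theory for Restricted Maximum Likelihood Estimators in Generalized Linear Mixed Models." arXiv:2609.13862.

Jin, H. 2026. "Estimation of BLP Models with High-Dimensional Controls." arXiv:2605.01594.

Ketz, P. 2018. "Subvector Inference When the True Parameter Vector May Be Near or at the Boundary." *J. Econometrics* 207: 285–306.

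Li, T. "Demand Estimation with High-Dimensional Consumer Demographics." Working paper, University of North Carolina at Chapel Hill.

Lin, L., F. Su, W. Mou, P. Ding, and M. J. Wainwright 2024. "When Is It Worthwhile to Jackknife? Breaking the Quadratic Barrier for Z-Estimators." arXiv:2411.02909.

Maestrini, L., F. K. C. Hui, and A. H. Welsh 2024. "Restricted Maximum Likelihood Estimation in Generalized Linear Mixed Models." arXiv:2402.12719.

McFadden, D., and K. Train 2000. "Mixed MNL Models for Discrete Response." *J. Appl. Econom.* 15: 447–470.

Portnoy, S. 1988. "Asymptotic Behavior of Likelihood Methods for Exponential Families When the Number of Parameters Tends to Infinity." *Ann. Statist.* 16: 356–366.

Sur, P., and E. J. Candès 2019. "A Modern Maximum-Likelihood Theory for High-Dimensional Logistic Regression." *PNAS* 116: 14516–14525.

Thrampoulidis, C., S. Oymak, and B. Hassibi 2015. "Regularized Linear Regression: A Precise Analysis of the Estimation Error." *Proceedings of COLT*.

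Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

## A Proof of Main Results

Let $G$ be the $n\times d$ matrix with rows $g_i^\top$, and put $G_n=\|G\|/\sqrt n$. For $d\le n$, $G_n$ has bounded moments and is at most $C$ with probability tending to one (Vershynin, 2018, Theorem 4.6.1). For any vectors $x_i$ and any matrix $W$, possibly random,

$$|\mathbb P_ngx^\top|\le G_n(\mathbb P_n|x|^2)^{1/2},\qquad (\mathbb P_n|W^\top g|^2)^{1/2}\le G_n|W|.\tag{A.1}$$

Lemmas 3 and 4 are stated and proved in Appendix B.

### A.1 Proof of Lemma 1

Since $\partial\psi_j/\partial\eta_l=\psi_j(1\{j=l\}-\psi_l)$, every derivative of $\psi_j$ is bounded by $C\psi_j$. For $\Sigma\succ0$, Gaussian integration by parts gives the heat equation

$$\partial_\Sigma s_j[V]=\tfrac12\operatorname{tr}\big(VX^\top\nabla_\eta^2s_j\,X\big).\tag{A.2}$$

By iteration, every derivative of $s_j$ in $(\eta,\Sigma)$ is a combination of $\eta$-derivatives with bounded coefficients. It therefore extends continuously to singular $\Sigma$ and is bounded by $Cs_j$. Hence all positive-order derivatives of $\log s_j$ are bounded. The chain rule gives (a), and (A.2) gives (c).

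For (b), let $\varphi=-\log\psi_j$. Its Hessian is $\Gamma=\operatorname{diag}(\psi)-\psi\psi^\top\succ0$, where $\psi=(\psi_1,\dots,\psi_J)^\top$. Put $B=X\Sigma^{1/2}$, and let tildes refer to the density of $\nu$ proportional to $\exp\{-\varphi(\eta+B\nu)-|\nu|^2/2\}$.

The Brascamp–Lieb (1976) inequality states that $\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2P)^{-1}\nabla f]$ under a density proportional to $e^{-P}$ with $\nabla^2P\succ0$. For $x\ne0$ it yields

$$\begin{aligned}x^\top\nabla_\eta^2(-\log s_j)x&=\tilde{\mathbb E}\,x^\top\Gamma x-\widetilde{\operatorname{Var}}(x^\top\nabla\varphi)\\&\ge\tilde{\mathbb E}\,x^\top\{\Gamma-\Gamma B(I+B^\top\Gamma B)^{-1}B^\top\Gamma\}x\\&=\tilde{\mathbb E}\,x^\top(\Gamma^{-1}+BB^\top)^{-1}x>0.\end{aligned}$$

This proves convexity. By compactness, $\ell_{uu}(\theta,0)\succeq c_NX^\top X$ when $\theta$ is bounded and $|R|+|Z|\le N$. Choose $N$ so that $\mathbb E[X^\top X\,1\{|R|+|Z|>N\}]\preceq I/(2C_0)$, and take expectations. ∎

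### A.2 Proof of Lemma 2

By Lemma 4, $t$ and $\hat W$ are $o_P(1)$. Put $\epsilon_n=\kappa+|t|$. I use $n^{-1/2}\le\sqrt\kappa$ and $n^{-1}\le r_n$ throughout.

**Step 1: A first approximation to $\hat W$.** Define

$$a=-\Omega^{-1}\ell_u,\qquad W_1=\mathbb P_nga^\top,\qquad v_i=W_1^\top g_i.$$

By (2.1) and $Q_\theta(\theta_0)=0$, we have $\mathbb Eaa^\top=\Omega^{-1}$. Each coordinate of $v$ has the form $[\,\cdot\,]$ of Lemma 3. Taylor expansion, (A.1) and Lemma 3(a,c) give

$$\nabla_WQ_n(\theta_0,W_1)=\mathbb P_ng\{\ell_u+\ell_{uu}v+O(|v|^2)\}^\top=\mathbb P_ng\ell_u^\top+W_1\Omega+O_P(\kappa)=O_P(\kappa).$$

Replacing $\theta_0$ by $\hat\theta$ changes this gradient by $O_P(|t|)$. Since $\nabla_WQ_n(\hat\theta,\hat W)=0$ and $W_1=o_P(1)$, the strong convexity in Lemma 4 shows that $\delta=\hat W-W_1$ satisfies $|\delta|=O_P(\epsilon_n)$.

**Step 2: Removing the effect of $\delta$.** I orthogonalize $f$ against the first-order condition for $W$. Define

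$$e=\Omega^{-1}\{f_u+(\mathbb Ef_{uu})a\},\qquad B=\mathbb P_nge^\top,\qquad \zeta_i=B^\top g_i,$$

and let $\tilde f_i(\theta,u)=f_i(\theta,u)-\zeta_i^\top\ell_{u,i}(\theta,u)$. Because $\nabla_WQ_n(\hat\theta,\hat W)=0$, we have $\mathbb P_nf(\hat\theta,\hat u)=\mathbb P_n\tilde f(\hat\theta,\hat u)$.

Expand $\tilde f_i$ to first order around $(\theta_0,v_i)$, writing $z_i=\delta^\top g_i$. The first and second derivatives of $\tilde f$ are bounded by $M(1+|\zeta|)$, so the remainder is at most

$$M(1+|\zeta|)\big\{|t|^2+|t||z|+\min(|z|^2,|z|)\big\}.$$

Splitting according to whether $M|\zeta|\le1$ shows that

$$M|\zeta|\min(|z|^2,|z|)\le|z|^2+M^2|\zeta|^2|z|.$$

By Cauchy–Schwarz, (A.1) and Lemma 3(a,d), the average remainder is therefore $O_P(\epsilon_n^2)$.

The coefficient of $\delta$ in the expansion is

$$\begin{aligned}\mathbb P_ng\tilde f_u(\theta_0,v)^\top&=\mathbb P_ng\big\{f_u+f_{uu}v-\ell_{uu}\zeta+O(M|v|^2+M|v||\zeta|)\big\}^\top\\&=\mathbb P_ngf_u^\top+W_1\mathbb Ef_{uu}-B\Omega+O_P(\kappa).\end{aligned}$$

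The first three terms cancel by the choice of $B$. The coefficient of $t$ is

$$\mathbb P_n\big\{f_\theta+f_{\theta u}v-\ell_{\theta u}\zeta+O(M|v|^2+M|v||\zeta|)\big\}=\mathbb Ef_\theta+O_P(\kappa+n^{-1/2}),$$

by Lemma 3(a,b). Consequently,

$$\mathbb P_nf(\hat\theta,\hat u)=\mathbb P_n\tilde f(\theta_0,v)+(\mathbb Ef_\theta)^\top t+O_P(r_n+|t|^2).$$

**Step 3: Evaluating the explicit term.** Expand $\tilde f(\theta_0,v)$ through total degree three in $(v,\zeta)$. The remainder is at most $M(|v|^4+|\zeta||v|^3)$, whose average is $O_P(\kappa^2)$. The cubic terms average to $O_P(r_n)$ by Lemma 3(b). What remains is

$$\mathbb P_n\big\{f+f_u^\top v+\tfrac12v^\top f_{uu}v-\zeta^\top\ell_u-\zeta^\top\ell_{uu}v\big\}.$$

By Lemma 3(b), up to $O_P(r_n)$ this equals

$$\mathbb P_nf+\kappa\big\{\mathbb Ef_u^\top a+\tfrac12\operatorname{tr}(\mathbb Ef_{uu}\,\mathbb Eaa^\top)-\mathbb Ee^\top\ell_u-\mathbb Ee^\top\Omega a\big\}.$$

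The last two terms cancel because $\Omega a=-\ell_u$. Substituting for $a$ and $\mathbb Eaa^\top$ completes the proof. ∎

### A.3 Proof of Theorem 1

Existence and $t=o_P(1)$ follow from Lemma 4. Let $S=\nabla_\theta Q_n(\hat\theta,\hat W)$. Applying Lemma 2 to each coordinate of $\ell_\theta$ and using (2.4) gives

$$S=H(t-\xi_n+\kappa\Delta)+O_P(r_n+|t|^2).\tag{A.3}$$

Since $\Theta$ is convex, optimality implies $S^\top(\theta-\hat\theta)\ge0$ for all $\theta\in\Theta$. Equivalently, $\hat\theta=\operatorname{Proj}(\hat\theta-H^{-1}S)$. By (A.3),

$$\hat\theta-H^{-1}S=\theta_0+\xi_n-\kappa\Delta+O_P(r_n+|t|^2).\tag{A.4}$$

The projection is nonexpansive in its norm and fixes $\theta_0$. Hence $|t|=O_P(n^{-1/2}+\kappa+|t|^2)$. As $t=o_P(1)$, it follows that $|t|=O_P(n^{-1/2}+\kappa)$ and $|t|^2=O_P(r_n)$. This proves (2.2). If $\Sigma_0$ is interior, the point (A.4) lies in $\Theta$ with probability tending to one, which gives (2.3). ∎

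### A.4 Proof of Corollaries 1 and 2

If $d=o(n^{3/4})$, then $\sqrt n\,r_n\to0$, which proves the first claim of Corollary 1. In a correct model, $\mathbb E[\ell_u\mid R,X,Z]=0$. Since $m$ does not depend on $Y$, we have $\mathbb Em_u^\top\Omega^{-1}\ell_u=0$. By (A.2), $\frac12\operatorname{tr}(\Omega^{-1}m_{uu})=m_\theta^\top\Delta$. Lemma 2 now gives

$$\mathbb P_nm(\hat\theta,\hat u)=\mathbb P_nm+(\mathbb Em_\theta)^\top(t+\kappa\Delta)+O_P(r_n),$$

and $t+\kappa\Delta=\xi_n+O_P(r_n)$ in the interior case.

For Corollary 2, write the point (A.4) as $(\tilde\gamma,\tau_n)$. At a given $\Sigma$, the projection criterion is minimized by $\gamma=\tilde\gamma-H_{\gamma\gamma}^{-1}H_{\gamma\Sigma}(\Sigma-\tau_n)$. The minimized criterion is a positive multiple of $(\Sigma-\tau_n)^2$. Since $\tau_n<\bar c$ with probability tending to one, both formulas follow. In either case of the threshold statement,

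$$|\sigma_0^2-\kappa/\Omega|\ge c(\sigma_0^2+\kappa)\gg n^{-1/2}+r_n.$$

Thus $\tau_n$ has the sign of $\sigma_0^2-\kappa/\Omega$ with probability tending to one. ∎

### A.5 Proof of Theorem 2

Newton steps are invariant under linear reparametrization, so I work in $(\theta,W)$. Let $\hat Q$ be the Hessian of $Q_n$ at the MLE. Lemma 2 gives

$$\hat Q_{\theta\theta}=H+O_P(\kappa+n^{-1/2}),\qquad \hat\Omega=\Omega+O_P(\kappa+n^{-1/2}).$$

Lemma 4 gives $\hat Q_{WW}\succeq cI$. By (A.1) and Lemma 3(a),

$$\|\hat Q_{W\theta}\|=O_P(\sqrt\kappa+|t|+|\hat W|)=O_P(\sqrt\kappa).$$

The Schur complement $\hat H=\hat Q_{\theta\theta}-\hat Q_{\theta W}\hat Q_{WW}^{-1}\hat Q_{W\theta}$ thus equals $H+O_P(\kappa+n^{-1/2})$.

The $W$-gradient is zero, so the Newton step takes $\hat\theta$ to $\hat\theta-\hat H^{-1}S$. By (A.3), $S=O_P(\kappa+n^{-1/2})$, so this point differs from (A.4) by $O_P(r_n)$. The added term is $\kappa\Omega^{-1}+O_P(r_n)$, which proves the expansion.

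In a correct model, differentiating $\sum_js_j=1$ twice gives $\operatorname{Var}(\ell_\theta)=H$, including on the boundary. Also, $\hat V$ is the $(\beta,\Sigma)$ block of $\hat H^{-1}$. Lyapunov's central limit theorem completes the proof. ∎

### A.6 Proof of Theorem 3

Since $\ell_{uu}-\ell_u^2=-s_{Y,uu}/s_Y$ and $\sum_js_j=1$,

$$\mathbb E\big[\tfrac12\ell_{\theta uu}-\ell_{\theta u}\ell_u\big]=\tfrac12\mathbb E\sum_j\frac{s_{j,uu}\,s_{j,\theta}}{s_j},\qquad H=\mathbb E\sum_j\frac{s_{j,\theta}s_{j,\theta}^\top}{s_j}.$$

Hence $-2\Omega B_F$ is the coefficient in a weighted least squares regression of $s_{uu}$ on $(s_\beta,s_\sigma)$. If $F$ is normal, then $s_{uu}=s_\sigma/\sigma_0$, so the coefficient on $s_\beta$ is zero.

Conversely, take $J=1$ and $\beta_0=1$. Let $(R,X)$ be uniform on $\{(\eta,1),(1,x)\}$, where $\eta\neq0$. Write $s=s_1$, and let $\Lambda$ be the logistic distribution function. At the first point, $s_\beta=\eta\,\mathbb E\Lambda'(\eta+\sigma_0\nu)\ne0$. At the second, dominated convergence gives, as $x\to0$,

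$$s_\beta\to\Lambda'(1),\qquad s_\sigma/x^2\to\sigma_0\Lambda''(1)\ne0,\qquad s_{uu}/x^2\to\Lambda''(1).$$

The two vectors $(s_\beta,s_\sigma)$ are therefore linearly independent for small $x\ne0$, whether or not $s_\sigma$ vanishes at the first point. Thus $H$ is nonsingular and the regression fits exactly.

By hypothesis, $s_{uu}=c_xs_\sigma$ at both points for some scalar $c_x$. The second point forces $c_x\to1/\sigma_0$. The first then gives

$$\mathbb E\big[\sigma_0\Lambda''(\eta+\sigma_0\nu)-\nu\Lambda'(\eta+\sigma_0\nu)\big]=0\quad\text{for all }\eta\ne0.$$

This is Stein's identity for translates of $\Lambda'$. Take Fourier transforms in $\eta$. The transform of $\Lambda'$ is $\pi y/\sinh(\pi y)$, which never vanishes. So the characteristic function $\phi$ of $F$ satisfies $\phi'(y)=-y\phi(y)$, and $\phi(y)=e^{-y^2/2}$. ∎

### A.7 Proof of Theorem 4

Fix $\theta$ near $\theta_0$. In this proof, write $\ell(u)=\ell(\theta,u)$ and let $\ell_k$ be its $k$th derivative, evaluated at zero unless indicated. Put $\omega(\theta)=\mathbb E\ell_2$.

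**Step 1: A candidate limit.** Let $h\sim N(0,1)$ be independent of $D$. For $\rho,\mu>0$, let $U$ be the unique solution of $U+\kappa\mu\ell_1(U)=\sqrt{\kappa\rho}\,h$. Consider the equations

$$\rho=\mu^2\,\mathbb E\ell_1(U)^2,\qquad 1=\mu\,\mathbb E\frac{\ell_2(U)}{1+\kappa\mu\ell_2(U)},\tag{A.5}$$

which are of the type used by Sur and Candès (2019). At $\kappa=0$, the solution is $\mu=1/\omega$ and $\rho=\mathbb E\ell_1^2/\omega^2>0$. The Jacobian there is triangular and nonsingular.

By Lemma 1 and the implicit function theorem, (A.5) has a local solution that is smooth in $(\theta,\sqrt\kappa)$. It is even in $\sqrt\kappa$ because $h$ is symmetric. The same holds for $\Phi(\theta,\kappa):=\mathbb E\ell(U)$. Expansions in $\kappa$ below may therefore be differentiated in $\theta$.

**Step 2: Convergence.** I show that $\min_{|W|\le w_0}Q_n(\theta,W)\to_P\Phi(\theta,\kappa)$, with $w_0$ from Lemma 4.

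The function $\ell(u)$ differs from $\max_j(X_j-X_Y)u$ by an amount bounded in $u$, where $X_0=0$. Its convex conjugate $\ell^*$ is thus finite exactly on a compact interval within $[-C,C]$, and is continuous there. Maximizing over the product of these intervals,

$$nQ_n(\theta,W)=\max_m\Big\{m^\top GW-\sum_i\ell_i^*(m_i)\Big\}.$$

The convex Gaussian min-max theorem (Thrampoulidis, Oymak and Hassibi, 2015) concerns min-max values of $m^\top GW$ plus a continuous convex-concave function over compact convex sets. It compares them with the auxiliary value obtained by replacing $m^\top GW$ with $|W|\mathbf h^\top m+|m|\tilde{\mathbf h}^\top W$, for independent standard Gaussian vectors $\mathbf h,\tilde{\mathbf h}$. The probability that the original value differs from a given number by more than $\epsilon$ is at most twice the probability that the auxiliary value differs from it by at least $\epsilon$.

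Apply this conditionally on the $D_i$. After minimizing over the direction of $W$, the auxiliary value divided by $n$ is

$$\min_{0\le x\le w_0}\max_m\Big\{\mathbb P_n[xhm-\ell^*(m)]-x\sqrt{\kappa_n}\,(\mathbb P_nm^2)^{1/2}\Big\},\qquad \kappa_n=|\tilde{\mathbf h}|^2/n\to_P\kappa.$$

Put $r=\sqrt{\kappa\rho}$, $\lambda=\kappa\mu$ and $m^\circ=\ell_1(U)$, so that $rh-U=\lambda m^\circ$. For small $\kappa$, $r\le w_0$. By (A.5) and Gaussian integration by parts,

$$\lambda^2\,\mathbb E(m^\circ)^2=\kappa r^2,\qquad \lambda\,\mathbb Ehm^\circ=\kappa r,\qquad\text{and hence}\qquad\mathbb Em^\circ U=0.$$

For a lower bound, choose $m=m^\circ$. The coefficient of $x$ is $o_P(1)$, and $-\mathbb P_n\ell^*(m^\circ)=\mathbb P_n[\ell(U)-m^\circ U]\to_P\Phi$.

For an upper bound, choose $x=r$ and use $-\ell^*(m)\le\ell(U)-mU$. Uniformly in $m$, the objective is then at most

$$\mathbb P_n\ell(U)+(\mathbb P_nm^2)^{1/2}\big\{\lambda(\mathbb P_n(m^\circ)^2)^{1/2}-r\sqrt{\kappa_n}\big\}=\Phi+o_P(1).$$

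This proves pointwise convergence. It is uniform on a small ball around $\theta_0$, because $Q_n$ has an $O_P(1)$ Lipschitz constant in $\theta$. For small $\kappa$, $\Phi(\cdot,\kappa)$ is strongly convex on that ball. By Lemma 4, $\hat\theta$ converges to its minimizer $\theta(\kappa)=\theta_0+O(\kappa)$.

**Step 3: Expansion.** Let $\mathcal M(z)=\min_u\{\ell(u)+(u-z)^2/(2\lambda)\}$. Equations (A.5) say that $(\rho,\mu)$ is a critical point of

$$\mathcal F(\rho,\mu)=\kappa^{-1}\big\{\mathbb E\mathcal M(\sqrt{\kappa\rho}\,h)-Q(\theta)\big\}-\frac{\rho}{2\mu},$$

and $\Phi=Q+\kappa\mathcal F$ at that point. At each $z$, $\mathcal M=\ell-\lambda\ell_1^2/2+\lambda^2\ell_1^2\ell_2/2+O(\lambda^3)$. Taking the expectation over $h$ gives

$$\mathcal F=\frac{\rho\omega}{2}-\frac{\mu\mathbb E\ell_1^2}{2}-\frac{\rho}{2\mu}+\kappa\,\mathbb E\Big[\frac{\rho^2\ell_4}{8}-\frac{\rho\mu(\ell_2^2+\ell_1\ell_3)}{2}+\frac{\mu^2\ell_1^2\ell_2}{2}\Big]+O(\kappa^2).$$

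The critical point moves by $O(\kappa)$, so evaluating $\mathcal F$ at the solution for $\kappa=0$ costs $O(\kappa^2)$. Applying (2.1) once and twice gives

$$\mathbb E\ell_1^2=\omega-2Q_\Sigma,\qquad \ell_{\Sigma\Sigma}=\tfrac14\ell_4-\tfrac12\ell_2^2-\ell_1\ell_3+\ell_1^2\ell_2.$$

Hence, for a smooth function $q(\theta)$,

$$\Phi=Q-\frac\kappa2+\frac{\kappa Q_\Sigma}{\omega}+\kappa^2\Big\{\frac{Q_{\Sigma\Sigma}}{2\omega^2}-\frac\chi4+qQ_\Sigma\Big\}+O(\kappa^3).$$

With $\theta^+=\theta+(0,0,\kappa/\omega(\theta))$, this becomes

$$\Phi=Q(\theta^+)-\frac\kappa2+\kappa^2\Big\{qQ_\Sigma-\frac\chi4\Big\}+O(\kappa^3).$$

Setting the gradient to zero at $\theta(\kappa)$ and using $Q_\theta(\theta_0)=0$ gives

$$\theta^+-\theta_0=\kappa^2\big\{\tfrac14H^{-1}\chi_\theta(\theta_0)-(0,0,q(\theta_0))\big\}+O(\kappa^3).$$

The $\beta$ component is the stated formula.

**Step 4: A nonzero coefficient.** Take $J=1$, no $Z$, $\beta_0=1$, and $(R,X)$ uniform on $\{(1,0),(1,1),(0,1)\}$. Put $x=\tanh(1/2)$ and $w=\Lambda'(1)=(1-x^2)/4$. At $\sigma_0=0$,

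$$H=\frac w3\begin{pmatrix}2&-x/2\\-x/2&x^2/4\end{pmatrix}\succ0.$$

The values of $\ell_2$ at the three points are $0$, $w$ and $1/4$, whatever the choice. We have $\partial_\Sigma\ell_2=\ell_4/2-\ell_2^2-\ell_1\ell_3$ and $\Lambda'''=\Lambda'(1-6\Lambda')$. So the conditional mean of $\nabla_\theta\log\ell_2$ is $(-x,\frac12-4w)$ at the second point and $(0,-\frac12)$ at the third.

The ratio $\chi$ is invariant to a common rescaling of $\ell_2$, and $w\ne1/4$. Thus $\chi_\theta$ is a nonzero multiple of the difference of these two vectors, which is $(-x,x^2)$. It follows that $[H^{-1}\chi_\theta]_\beta$ is a nonzero multiple of

$$\frac{x^2}{4}(-x)+\frac x2\,x^2=\frac{x^3}{4}\ne0.$$

By continuity, this coefficient remains nonzero and $H\succ0$ for small $\sigma_0>0$. The first design point identifies $\beta$. The second then identifies $\sigma^2$ on a short interval $\mathcal S=[0,\bar c]$, since $\Lambda''(1)\neq0$. Hence Assumption 2 holds. ∎

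## B Auxiliary Results

### B.1 Moments of the Fitted Noise

For a scalar function $a$ of $D$, write $[a]_i=g_i^\top\mathbb P_n(ga)$.

**Lemma 3.** *Suppose Assumption 1 holds and $d\le n$. Let $a,b,e,k$ be scalar functions of $D$, each of whose moments is bounded uniformly in $n$.*

*(a) $\mathbb E|\mathbb P_nga|^2=O(\kappa)$, and $\mathbb E|[a]_i|^q=O(\kappa^{q/2})$ for each $q\ge1$.*

*(b) The following expansions hold:*

$$\mathbb P_nk[a]=\kappa\,\mathbb E(ka)+O_P(r_n),$$

$$\mathbb P_nk[a][b]=\kappa\,\mathbb Ek\,\mathbb E(ab)+O_P(r_n),\qquad \mathbb P_nk[a][b][e]=O_P(r_n).$$

*(c) $|\mathbb P_nkg[a]-(\mathbb Ek)\mathbb P_nga|=O_P(\kappa)$.*

*(d) For any random $d\times K$ matrix $\delta$, $\mathbb P_n|k|\min(|\delta^\top g|^2,|\delta^\top g|)=O_P(|\delta|^2+\kappa|\delta|)$.*

*Proof.* (a) Independence gives $\mathbb E|\mathbb P_nga|^2=\kappa\mathbb Ea^2$. Write

$$[a]_1=a_1|g_1|^2/n+y_a,\qquad y_a=n^{-1}\sum_{j>1}a_jg_1^\top g_j.$$

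Every $L^q$ norm of $|g_1|^2/n$ is $O(\kappa)$. Given $g_1$ and all the $D_i$, the variable $y_a$ is sub-Gaussian with variance proxy at most $C|g_1|^2\mathbb P_na^2/n$. This proves (a).

(b) Let $T$ be any of the three averages. Given observation 1, $y_a$ is a sum of independent centered variables. Denoting this conditional expectation by $\mathbb E_1$,

$$\mathbb E_1y_a=0,\qquad \mathbb E_1y_ay_b=\frac{n-1}{n^2}|g_1|^2\,\mathbb E(ab),\qquad |\mathbb E_1y_ay_by_e|\le\frac{C|g_1|^3}{n^2}.$$

Multiplying out shows that $\mathbb ET$ equals the stated leading term up to $O(\kappa^2)$.

Let $T^-$ be $T$ with observation 1 deleted from all sums, keeping the factors $1/n$. The Efron–Stein inequality gives $\operatorname{Var}T\le n\,\mathbb E(T-T^-)^2$. For $i>1$, write $[a]_i=[a]_i^-+a_1g_i^\top g_1/n$, and likewise for $b$ and $e$. Then $T-T^-$ consists of three kinds of terms.

- The summand for $i=1$ has $L^2$ norm $O(\sqrt\kappa/n)$, by (a).
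- Terms with at least two factors $g_i^\top g_1/n$ have $L^2$ norm $O(d/n^2)$, by Hölder's inequality.
- Terms with exactly one such factor have the form $a_1g_1^\top N/n$. Here $N=n^{-1}\sum_{i>1}k_ig_ip_i$, and $p_i$ is a product of zero, one or two deleted brackets. We have $\mathbb E|N|^2=O(\kappa)$, directly if $p_i=1$ and by (A.1) and (a) otherwise. Since $N$ is independent of observation 1, these terms have $L^2$ norm $O(\sqrt\kappa/n)$.

Thus $\operatorname{Var}T=O(\kappa/n)=O(d/n^2)$, which proves (b).

(c) For any weights $k^\flat$ that are functions of $D$,

$$\|\mathbb P_nk^\flat(gg^\top-I)\|=O_P\Big(\sqrt\kappa\,\{\mathbb P_n(k^\flat)^2\}^{1/2}+\kappa\max_i|k_i^\flat|\Big).\tag{B.1}$$

To see this, condition on the $D_i$ and apply Bernstein's inequality to the sub-exponential variables $(x^\top g_i)^2-1$. Then take a union bound over a $1/4$-net of the unit sphere with at most $9^d$ points.

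Take $k^\flat=k1\{|k|\le\kappa^{-1/2}\}$, so that $|k-k^\flat|\le\sqrt\kappa\,k^2$. With $w=\mathbb P_nga$, the vector in (c) equals

$$\mathbb P_nk^\flat(gg^\top-I)w+(\mathbb P_nk^\flat-\mathbb Ek)w+\mathbb P_n(k-k^\flat)g[a].$$

Each term is $O_P(\kappa)$, by (B.1), (a) and (A.1).

(d) Take $k^\flat=|k|1\{|k|\le1/\kappa\}$, so that $|k|-k^\flat\le\kappa k^2$. The average in (d) is at most

$$\|\mathbb P_nk^\flat gg^\top\|\,|\delta|^2+\kappa\,\mathbb P_nk^2|\delta^\top g|.$$

Apply (B.1) to the first term, and Cauchy–Schwarz and (A.1) to the second. ∎

### B.2 Localization of the Global Maximizer

**Lemma 4.** *Under Assumptions 1 and 2, there are $c,w_0>0$ with the following property. For each $\epsilon>0$ there is $\kappa_0>0$ such that, if $d\le\kappa_0n$, then with probability tending to one:*

1. *$\nabla_W^2Q_n(\theta,W)\succeq cI$ whenever $\theta\in\Theta$, $|\theta-\theta_0|\le1$ and $|W|\le w_0$;*
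2. *$Q_n$ has a global minimizer, and every global minimizer satisfies $|\hat\theta-\theta_0|+|\hat W|\le\epsilon$.*

*Proof.* Write $\gamma=(\beta,A)$ and $\Theta_N=\{\theta\in\Theta:|\gamma-\gamma_0|\le N\}$. By Assumption 2, fix $N\ge1$ such that $Q(\theta)>\max_{\Sigma\in\mathcal S}Q(\gamma_0,\Sigma)+1$ whenever $|\gamma-\gamma_0|=N$. The bounds below hold on the event that $G_n$ and $\mathbb P_nM^2$ are at most $C$, whose probability tends to one.

**Step 1: Curvature.** For a $d\times K$ matrix $V$ with $|V|=1$, let

$$F(\theta,W,V)=\mathbb P_n\big|\ell_{uu}(\theta,W^\top g)^{1/2}V^\top g\big|.$$

By Cauchy–Schwarz, $\nabla_W^2Q_n[V,V]\ge F^2$. Fix $\theta\in\Theta_N$ and $V$, and set $W=0$. The summands are i.i.d. and sub-Gaussian, with second moment bounded below by Lemma 1(b). Their fourth moment is bounded, so their mean is at least some $c_1>0$. Hence $F(\theta,0,V)\ge c_1/2$ except with probability $2e^{-cn}$.

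The inequality $\|P^{1/2}-\tilde P^{1/2}\|\le\|P-\tilde P\|^{1/2}$ for positive semidefinite matrices, together with (A.1), gives

$$|F(\theta,W,V)-F(\tilde\theta,0,\tilde V)|\le C\big\{(|\theta-\tilde\theta|+|W|)^{1/2}+|V-\tilde V|\big\}.$$

A net of fixed small mesh for $(\theta,V)$ has at most $e^{Cd}$ points. For small $w_0$ and $\kappa_0$, a union bound yields $F\ge c_1/4$ for all $\theta\in\Theta_N$, $|W|\le w_0$ and $|V|=1$. This proves the first claim on all of $\Theta_N$.

**Step 2: Profiling out $W$.** Fix a small $\epsilon_1>0$. For each $(\theta,V)$, $\mathbb P_n\ell_u(\theta,0)^\top V^\top g$ is an average of centered sub-Gaussian variables, and it is $C$-Lipschitz in $(\theta,V)$. After reducing $\kappa_0$, the same net argument gives

$$\sup_{\theta\in\Theta_N}|\nabla_WQ_n(\theta,0)|\le\epsilon_1.$$

By Step 1 and convexity, $Q_n(\theta,\cdot)$ has a unique global minimizer for each $\theta\in\Theta_N$. Its norm is at most $2\epsilon_1/c$, and the minimum is within $\epsilon_1^2/(2c)$ of $Q_n(\theta,0)$.

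**Step 3: Localizing $\theta$.** Chebyshev's inequality and the Lipschitz bound give $\sup_{\Theta_N}|Q_n(\theta,0)-Q(\theta)|=o_P(1)$. The profile $\inf_WQ_n(\theta,W)$ is therefore uniformly within $\epsilon_1^2/(2c)+o_P(1)$ of $Q$ on $\Theta_N$.

For each $\Sigma$, the profile is convex in $\gamma$ and is larger on the sphere $|\gamma-\gamma_0|=N$ than at $\gamma_0$. It is thus larger everywhere outside that sphere as well. The global minimum of $Q_n$ is consequently attained on the compact set $\Theta_N\times\{|W|\le w_0\}$, and only there. Assumption 2 gives the second claim once $\epsilon_1$ is small enough. ∎
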